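\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\esc}{\varepsilon_{sc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minibatch Optimal Transport Can Slow Down Rectified Flow:\\ Sampling Complexity between Multi and One-step Models}
\author{Claude}
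\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flow (RF) is often trained on noise--data pairs matched by optimal transport (OT) within minibatches of size $B$. For $B=1$ this is the usual multi-step model, and as $B\to\infty$ it becomes a one-step model. One expects the number of sampling steps to fall in between. We prove a lower bound that rises instead. Under bounded support in $\R^d$ and polynomially small $L^2$ velocity error, every sampler needs $\widetilde\Omega(\sqrt{d(1+\log B)})$ velocity evaluations in the worst case, for all $B\le e^{O(d)}$. At $B=e^{\Theta(d)}$ the bound is nearly linear in $d$, whereas recent samplers use $\widetilde O(\sqrt d)$ evaluations when the pairs are not matched at all. The cause is that OT concentrates the angle between a data point and its noise, which narrows the range of noise levels at which the velocity is informative. We also show that no matching rule improves on $\widetilde\Omega(\sqrt d)$ when $B\le e^{\sqrt d}$. Finally, we locate the one-step regime. For every target in a ball of radius $R$, one Euler step of minibatch OT has $W_1$ error $O(R\sqrt{\log d}\,\max\{B^{-1/d},1/d\})$ plus the velocity error.
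\end{abstract}

\section{Introduction}\label{sec:intro}
Rectified flow \citep{liu2022,lipman2023} joins a Gaussian vector $Z\sim\mathcal N(0,I_d)$ to a data point $X_1\sim q^*$ by a segment and learns the average direction of the segments through each point:
\begin{equation}\label{eq:rf}
X_t=(1-t)Z+tX_1,\qquad v^*(t,y)=\E[X_1-Z\mid X_t=y].
\end{equation}
Samples are produced by integrating an estimate $\hat v$ of $v^*$. The cost is the number $N$ of evaluations of $\hat v$.

\citet{yang2025} ask why RF samples quickly. For data of bounded support and an $L^2$-accurate velocity, they prove a polynomial bound on $N$ for a predictor--corrector sampler. They treat one-step generation separately, through distillation, with the motivation that a good multi-step model has nearly straight trajectories. In their analysis $Z$ and $X_1$ are independent. The velocity is then an affine function of a diffusion score, so the sampler sees the same information as a diffusion sampler.

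RF has a freedom that this setting leaves unused: \eqref{eq:rf} makes sense for any coupling of $Z$ and $X_1$. The standard way to use it is to draw $B$ data points and $B$ noise vectors and pair them by OT \citep{pooladian2023,tong2024}. As $B\to\infty$ the trajectories become straight and one step suffices. The batch size thus connects the two regimes of \citet{yang2025} without any distillation, and we can ask what happens along the way.

\textit{Under bounded support and an $L^2$-accurate velocity, does moving the coupling toward the straight one reduce the number of evaluations that RF needs?}

In the worst case it does not, until the batch is exponentially large. Before that point it can cost a polynomial factor in the dimension.

\subsection{Our Contribution}
Table~\ref{tab:results} summarizes the results. The lower bounds apply to all adaptive, randomized samplers, including high-order solvers and samplers with correctors.

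\paragraph{Analysis for the Property of Minibatch OT.}
For data on a sphere, the cosine between a data point and independent noise fluctuates on the scale $1/\sqrt d$. We show that after OT matching it fluctuates on the scale $\widetilde O(1/\sqrt{d\log B})$, even for exponentially large $B$ (Lemma~\ref{lem:angle}).

\paragraph{Larger Complexity for Multi-step RF with Minibatch OT.}
This concentration forces $\widetilde\Omega(\sqrt{d\log B})$ evaluations (Theorem~\ref{thm:ot}). At $B=e^{\Theta(d)}$ this is the square of the complexity for independent pairs, up to logarithms. For an arbitrary matching rule we prove the bound $\widetilde\Omega(d/(\sqrt d+\log B))$ (Theorem~\ref{thm:any}). These results answer, for minibatch couplings, the question of \citet{xun2026} whether query lower bounds extend to other couplings.

\paragraph{The Batch Size of One-step RF.}
For every bounded target, one Euler step reaches $W_1$ error $\epsilon\gtrsim R\sqrt{\log d}/d$ once $B\ge(CR\sqrt{\log d}/\epsilon)^d$ (Theorem~\ref{thm:one}). No Lipschitz constant of a generator or transport map appears. When batches are drawn without replacement, the lower bound persists up to $B=(cR/\epsilon)^d$, and the complexity can drop abruptly from $d^{1-o(1)}$ to $1$ (Corollary~\ref{cor:jump}).

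\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Coupling & Batch size & Evaluations & Reference\\
\midrule
Independent & $B=1$ & polynomial & \citet{yang2025}\\
Independent & $B=1$ & $\widetilde O(\sqrt d)$ & \citet{settling2026,accuracy2026}\\
Independent & $B=1$ & $\widetilde\Omega(\sqrt d)$ & \citet{xun2026}\\
\midrule
Any matching rule & $B\le e^{\sqrt d}$ & $\widetilde\Omega(\sqrt d)$ & Theorem~\ref{thm:any}\\
Minibatch OT & $2\le B\le e^{O(d)}$ & $\widetilde\Omega(\sqrt{d\log B})$ & Theorem~\ref{thm:ot}\\
Minibatch OT & $B\ge(C\log d)^{d/2}$ & $1$ & Theorem~\ref{thm:one}\\
\bottomrule
\end{tabular}
\caption{Worst-case complexity for bounded data, polynomially small velocity error, and sampling error equal to a small constant times $R$.}
\label{tab:results}
\end{table}

\section{Related Work}
\paragraph{Sampling Complexity with Independent Pairs.}
The predictor--corrector analysis of \citet{yang2025} builds on \citet{chen2023}. For stochastic samplers, \citet{benton2023} obtain a nearly linear dependence on $d$. Two recent preprints reduce this to $\widetilde O(\sqrt d)$ for sufficiently accurate scores \citep{settling2026,accuracy2026}. We use these upper bounds for comparison only, and none of our proofs depends on them.

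\paragraph{Query Lower Bounds.}
The closest work is \citet{xun2026}, which proves that $\widetilde\Omega(\sqrt d)$ score queries are necessary. We borrow its strategy: the target is a random code of hidden size, and most queries receive an answer that does not depend on the code. Its overview also observes that noise lying exactly on a sphere would give $d/\log d$, and that the thickness of the Gaussian shell reduces this to $\sqrt d$. \citet{chenwang2026} use the sharpness of such critical windows to separate masked from Gaussian diffusion. In our setting the noise remains exactly Gaussian and the matching narrows the window. We must also handle a coupling that depends on the code through an assignment problem of exponential size.

\paragraph{Minibatch Couplings and One-step Generation.}
\citet{pooladian2023} and \citet{tong2024} introduce minibatch OT for flow matching, and the former prove straightness in the limit $B\to\infty$. \citet{boite2026} obtain convergence rates for the expected batch plan with a discrete target. They also compare batch size with Euler steps in a one-dimensional model with two atoms. We are not aware of an earlier lower bound for general samplers under these couplings.

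\section{Preliminaries}
Throughout, $d\ge3$, and $\gamma=\mathcal N(0,I_d)$ has density $\varphi$.

\subsection{Minibatch Couplings}
Draw $X^1,\dots,X^B\sim q^*$ and $Z^1,\dots,Z^B\sim\gamma$ independently. A \emph{matching rule} is a measurable, possibly randomized map from the two batches to a permutation $\sigma$ of $[B]$. The training pair is
\[
(X_1,Z)=(X^I,Z^{\sigma(I)}),\qquad I\text{ uniform on }[B],
\]
and $v^*$ is defined from this pair by \eqref{eq:rf}. By Birkhoff's theorem, this covers rules that return a doubly stochastic matrix, such as Sinkhorn matching. \emph{Minibatch OT} minimizes $\sum_i\|X^i-Z^{\sigma(i)}\|^2$.

We also allow the variant \emph{without replacement}. There $q^*$ is uniform on a finite list of at least $B$ points, and the data batch consists of $B$ distinct random positions of the list.

In both versions the law $\Gamma$ of $(X_1,Z)$ is a coupling of $q^*$ and $\gamma$. Since $\Gamma(A)\le B^{-1}\E\sum_{i,j}\one_A(X^i,Z^j)$,
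\begin{equation}\label{eq:density}
\Gamma=G\cdot(q^*\otimes\gamma)\quad\text{with}\quad 0\le G\le B.
\end{equation}

\begin{definition}
A matching rule is \emph{efficient} if no cyclic exchange of data points in its output gives every noise vector in the cycle a strictly closer partner.
\end{definition}

Minibatch OT is efficient, as is OT for any strictly increasing function of the distance. So is the greedy rule that repeatedly matches the closest remaining pair, because the first pair it matches in a cycle cannot be improved.

\paragraph{Notation.}
The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. We write $\omega$ for the uniform law on the unit sphere $\Sph$, and $\omega_R$ for the uniform law on $R\,\Sph$. The cosine of the angle between $x$ and $z$ is $\cos(x,z)$. Appendix~\ref{app:notation} lists the remaining notation.

\section{Lower Bounds for Multi-step RF with Minibatch Couplings}
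\subsection{Algorithms}
We use the support and accuracy assumptions of \citet{yang2025}, with $R$ denoting a radius.

\begin{assumption}\label{ass:support}
The target $q^*$ is supported in $\{\|x\|\le R\}$, where $R\ge1$.
\end{assumption}
\begin{assumption}\label{ass:error}
For every $t\in[0,1)$, $\E\|\hat v(t,X_t)-v^*(t,X_t)\|^2\le\esc^2$, where $0<\esc\le1$.
\end{assumption}

A \emph{sampler} is a randomized algorithm that knows $d,R,B,\esc$ and the matching rule. It evaluates $\hat v$ at no more than $N$ adaptively chosen points of $[0,1)\times\R^d$ and returns a point of $\R^d$. Its computation is unrestricted. Put
\begin{equation}\label{eq:params}
L=\log\frac{2dR}{\esc},\qquad
\delta_B=\frac{K_0^{-1/d}}{128},\qquad
K_0=\begin{cases}B^2&\text{for i.i.d.\ batches},\\ B&\text{without replacement}.\end{cases}
\end{equation}
For $B\le e^{O(d)}$, the number $\delta_B$ is bounded below by a constant.

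\begin{definition}\label{def:fail}
A sampler \emph{fails} if there are $q^*$ and $\hat v$ satisfying Assumptions~\ref{ass:support} and~\ref{ass:error} such that, with probability at least $1/2$, the output is farther than $\delta_BR$ from the support of $q^*$.
\end{definition}

On such an instance the $W_1$ and $W_2$ errors exceed $\delta_BR/2$. Failure also excludes the mixed guarantee used by \citet{yang2025}. By Markov's inequality, the output cannot be within total variation $1/5$ of a law that is $(\delta_BR/2)$-close to $q^*$ in $W_2$.

\subsection{Theoretical Results}
\begin{theorem}\label{thm:ot}
There is an absolute constant $c>0$ such that, for every $B\ge1$ and every efficient matching rule, including minibatch OT, every sampler with
\[
N\le c\,B^{-2/d}\,\frac{\sqrt{d\,\min\{L+\log B,\;d\}}}{L}
\]
fails.
\end{theorem}

Suppose that $R$ and $1/\esc$ are polynomial in $d$, of any fixed degree, so that $L=O(\log d)$. For $\log B=\Theta(d^a)$ with $0<a\le1$, the theorem requires $\Omega(d^{(1+a)/2}/\log d)$ evaluations. This is polynomially more than the $\widetilde O(\sqrt d)$ evaluations used with independent pairs (Appendix~\ref{app:previous}). For polynomial $B$ it requires $\Omega(\sqrt{d/\log d})$, so minibatch OT gains at most logarithmic factors. The latter conclusion holds for every way of matching.

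\begin{theorem}\label{thm:any}
There is an absolute constant $c>0$ such that, for every $B\ge1$ and every matching rule, every sampler with $N\le c\,d/(\sqrt{dL}+\log B)$ fails.
\end{theorem}

\subsection{Technique Novelty}
\paragraph{Proof Sketch.}
Let $q^*$ be uniform on $K$ random points of the sphere, with $\log K$ hidden in an interval of length $\Theta(d)$. After rescaling, a query is a point $u=z+sx$, where $s=t/(1-t)$. If very many codewords $x$ are compatible with $u$, the velocity is close to that of the uniform law on the sphere. If none is compatible, Assumption~\ref{ass:error} hardly constrains $\hat v$ at $u$. In both cases the answer can be made independent of the code. When the likelihoods of compatible points agree up to a factor $e^{O(w)}$, only an interval of length $O(w+L)$ of values of $\log K$ escapes both cases. So $\Omega(d/(w+L))$ queries are needed.

The likelihood contains the factor $e^{-\|z\|^2/2}$. For independent pairs, $\|z\|^2$ fluctuates by about $\sqrt d$ even when $u$ is given. However,
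\[
\|u\|^2=\|z\|^2+2sR\|z\|\cos(x,z)+s^2R^2 .
\]
If the coupling fixes a positive cosine, then $u$ determines $\|z\|$ and this fluctuation disappears.

\paragraph{Angle Concentration Lemma.}
For $a\ge0$ let
\[
\rho(a)=\sqrt{1-e^{-2a/(d-1)}}.
\]
The cap $\{x\in\Sph:x_1\ge\rho(a)\}$ has measure $e^{-a}$ up to a factor $4d$.

\begin{lemma}\label{lem:angle}
Let $0<\alpha\le1$, $\lambda=\log(8d/\alpha)$ and $\kappa=B^{2/(d-1)}$. Suppose that $16\lambda\kappa\le d-1$ and $14\lambda\kappa<\log B$. For i.i.d.\ batches from $\omega_R$ and any efficient rule, with probability at least $1-9\alpha$,
\[
\rho(\log B-14\lambda\kappa)\le\cos(X_1,Z)\le\rho(\log B+\lambda).
\]
\end{lemma}

Thus almost every noise vector gets a partner nearly as good as its nearest neighbor in the batch. An estimate of the average transport cost would give only a Markov bound on the exceptional pairs, which is too weak here. We show that many poorly matched pairs would contain an improving cycle.

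Using expansion to bound the edges of an optimal assignment is classical for independent costs \citep{talagrand1995,frieze2007}. Our costs are dependent. We obtain expansion on the sphere from a rearrangement inequality and transfer it to the batch by the fingerprint method of \citet{kleitman1982}.

\section{The Batch Size for One-step Rectified Flow}
The lower bound must eventually stop, since exact OT gives a straight flow. The next theorem says when, uniformly over bounded targets.

\begin{theorem}\label{thm:one}
Use minibatch OT, with or without replacement, under Assumptions~\ref{ass:support} and~\ref{ass:error}. Let $p$ be the law of the single Euler step $Z+\hat v(0,Z)$, and put
\[
\Delta=CR\sqrt{\log d}\,\max\{B^{-1/d},1/d\}.
\]
Then $W_1(p,q^*)\le\Delta+\esc$ and $W_2(p,q^*)\le\sqrt{2R\Delta}+\esc$.
\end{theorem}

The proof is variational. If $Z$ left much uncertainty about $X_1$, we could perturb the coupling to lower its cost, in a way that batches of the same size can nearly realize. This would contradict the optimality of the matching.

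Substituting into Theorems~\ref{thm:ot} and~\ref{thm:one} gives the following.

\begin{corollary}\label{cor:jump}
Use minibatch OT without replacement. Let $\epsilon\ge\max\{2\esc,\,CR\sqrt{\log d}/d\}$, and let $N^*$ be the least number of evaluations that guarantees $W_1$ error at most $\epsilon$. Then
\[
N^*\ge c\,\frac{\epsilon^2}{R^2}\,\frac dL\quad\text{if }\ 2^d\le B\le\Big(\frac{R}{256\epsilon}\Big)^d,
\qquad
N^*\le1\quad\text{if }\ B\ge\Big(\frac{CR\sqrt{\log d}}{\epsilon}\Big)^d.
\]
For i.i.d.\ batches the same holds with $(R/(256\epsilon))^{d/2}$ as the upper end of the first range.
\end{corollary}

For example, take $R/\epsilon=e^{\sqrt{\log d}}$ and $L=O(\log d)$. Without replacement, $N^*$ then falls from at least $d^{1-o(1)}$ to $1$ while $\log B$ changes by a factor $1+o(1)$ around $d\log(R/\epsilon)$.

\section{Conclusion}
Minibatch OT connects multi-step and one-step RF, but the worst-case sampling cost does not decrease along the way. Matching makes the angle between noise and data almost deterministic, so a sampler must search the noise levels more finely. The lower bound grows from about $\sqrt d$ to about $d$ before one step becomes sufficient.

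\paragraph{Future Work and Limitation.}
The slowdown exceeds logarithmic factors only when $\log B$ is larger than polylogarithmic in $d$. At practical batch sizes our conclusion is the absence of a polynomial worst-case gain, which is compatible with gains on structured data. The hard targets have exponentially many atoms. The hard fields use the error allowed by Assumption~\ref{ass:error}, and we do not claim that they are Lipschitz. It remains open whether $\widetilde O(\sqrt{d\log B})$ evaluations suffice, and whether the factor two in the exponent for i.i.d.\ batches can be removed.

\appendix
\section*{Appendix}
\section{Notation}\label{app:notation}
\begin{itemize}
\item We write $(X,Z)$ for the training pair $(X_1,Z)$.
\item A query $(t,y)$ is written as $(s,u)=(t/(1-t),\,y/(1-t))$. In these coordinates $v^*(s,u)=\E[X-Z\mid Z+sX=u]$.
\item $\|\nu\|_1$ is the total mass of $|\nu|$ for a signed measure $\nu$.
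\item $M=R+2\sqrt d$. We use the standard bounds $\gamma(\|z\|>2\sqrt d)\le e^{-d/2}$ and $(\E\|X-Z\|^3)^{1/3}\le M$.
\end{itemize}

\section{The Comparison with Previous Work}\label{app:previous}
Let $B=1$ and $\eta=(1-t)/t$. Then $X_t/t$ has law $q^**\mathcal N(0,\eta^2I_d)$, whose score at $y/t$ is
\[
-\E[Z\mid X_t=y]/\eta=\big(t\,v^*(t,y)-y\big)/\eta .
\]
One velocity evaluation therefore gives one score evaluation with $L^2$ error at most $\esc/\eta$. This is the normalization of \citet{xun2026}. For $\eta=\delta R/(4\sqrt d)$, a sample of the smoothed law lies within $\delta R$ of the support with probability at least $15/16$. Hence total variation guarantees for diffusion samplers are comparable with Definition~\ref{def:fail}.

\section{Property of Minibatch OT and the Angle Concentration Lemma}
\begin{lemma}\label{lem:cap}
In every dimension $d\ge2$ and for $0\le\rho\le1$,
\[
\frac1{4d}(1-\rho^2)^{(d-1)/2}\le\omega(x_1\ge\rho)\le(1-\rho^2)^{(d-1)/2}.
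\]
Every ball of radius $\delta R$ with $\delta<1$ has $\omega_R$-measure at most $\delta^{d-1}$.
\end{lemma}
\begin{proof}
With $r=\sqrt{1-\rho^2}$, the measure of the cap is
\[
r^{d-1}\int_0^1\frac{y^{d-2}}{\sqrt{1-r^2y^2}}\dd y\Big/\int_0^\pi\sin^{d-2}\theta\dd\theta .
\]
The factor multiplying $r^{d-1}$ increases with $r$. It is at least $1/(\pi(d-1))$ at $r=0$ and equals $1/2$ at $r=1$. A ball of radius $\delta R$ meets $R\,\Sph$ inside a cap of angular radius $\arcsin\delta$.
\end{proof}

For $A,A'\subset\Sph$ put $e_\rho(A,A')=(\omega\otimes\omega)\{(x,y)\in A\times A':\ip xy\ge\rho\}$. The rearrangement inequality of \citet{baernstein1976} states that, for bounded nondecreasing $k$ and integrable $f,g\ge0$, the integral $\iint f(x)g(y)k(\ip xy)\dd\omega\dd\omega$ does not decrease when $f,g$ are replaced by their symmetric decreasing rearrangements about a common pole. Apply it to $f=\one_A$ and $g=1-\one_{A'}$. It follows that, among sets of given measures, $e_\rho(A,A')$ is smallest for caps with opposite poles.

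\begin{lemma}\label{lem:mix}
Let $\alpha,\lambda,\kappa$ be as in Lemma~\ref{lem:angle}, and let $0\le a\le\log B$. If $\omega(A),\omega(A')\ge\alpha$, then $e_{\rho(a)}(A,A')\ge e^{-a-11\lambda\kappa}$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(a)$, $h_0=\rho(\log(1/\alpha))$ and $h=\rho(\lambda)$. The cap $\{x_1\ge h_0\}$ has measure at most $\alpha$. By rearrangement it therefore suffices to treat $A=\{x_1\ge h_0\}$ and $A'=\{y_1\le-h_0\}$.

Let $x,y\sim\omega$ be independent. By Lemma~\ref{lem:cap}, each of the events $x_1\in[h_0,h]$ and $-y_1\in[h_0,h]$ has probability at least $\alpha/(4d)-\alpha/(8d)=e^{-\lambda}$. Write
\[
\ip xy=x_1y_1+\sqrt{(1-x_1^2)(1-y_1^2)}\;\xi .
\]
Here $\xi$ is independent of $(x_1,y_1)$ and is distributed as one coordinate of a uniform point of $\mathbb S^{d-2}$. On the two events, $\xi\ge\rho':=\rho+2h^2$ implies $\ip xy\ge\xi-2h^2\ge\rho$.

We have $8h^2\le16\lambda/(d-1)\le1/\kappa\le1-\rho^2$. Hence $\rho'\le1$ and
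\[
1-\rho'^2\ge1-\rho^2-4h^2\ge(1-\rho^2)(1-4h^2\kappa)\ge(1-\rho^2)e^{-8h^2\kappa}.
\]
Lemma~\ref{lem:cap} in dimension $d-1$ gives $\PP(\xi\ge\rho')\ge(4d)^{-1}e^{-a}e^{-8\lambda\kappa}$. Multiply the three probabilities and use $4d\le e^\lambda$ and $\kappa\ge1$.
\end{proof}

\subsection{Proof for the Angle Concentration Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:angle}]
By \eqref{eq:density} and Lemma~\ref{lem:cap}, the upper inequality fails with probability at most $Be^{-\log B-\lambda}\le\alpha$.

For the lower inequality let $\rho=\rho(\log B-14\lambda\kappa)$, $x_i=X^i/R$ and $y_j=Z^j/\|Z^j\|$. These $2B$ points are independent with law $\omega$. Call a pair of sets $I,J\subset[B]$ \emph{empty} if $\ip{x_i}{y_j}<\rho$ for all $i\in I$ and $j\in J$.

\emph{Step 1: with probability at least $1-\alpha$, every empty pair has $\min\{|I|,|J|\}<3\alpha B$.}
Put $\tau=e^{3\lambda}/B$ and $D(x)=\{y\in\Sph:\ip xy\ge\rho\}$. For $F\subset[B]$ define
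\[
A'_F=\Sph\setminus\bigcup_{i\in F}D(x_i),\qquad
A_F=\{x:\omega(D(x)\cap A'_F)<\tau\}.
\]
Then $e_\rho(A_F,A'_F)<\tau$. By Lemma~\ref{lem:mix}, one of these two sets has measure less than $\alpha$.

Both sets depend only on $(x_i)_{i\in F}$. Conditioning on these points and applying Hoeffding's inequality, we get, except with probability $e^{-2\alpha^2B}$,
\begin{equation}\label{eq:container}
\min\big\{\#\{i\notin F:x_i\in A_F\},\ \#\{j:y_j\in A'_F\}\big\}<2\alpha B .
\end{equation}
Now $1/\tau=\alpha^3B/(8d)^3$, and $\kappa\le d$ implies $\log(B+1)\le d^2$. So there are at most $(B+1)^{1/\tau}\le e^{\alpha^2B}$ sets $F$ with $|F|\le1/\tau$. Thus \eqref{eq:container} holds for all of them, except with probability $e^{-\alpha^2B}$. This is at most $\alpha$ because $B\ge e^{14\lambda}$.

Given an empty pair $(I,J)$, start from $F=\emptyset$. While some $i\in I$ has $x_i\notin A_F$, add it to $F$. Each addition lowers $\omega(A'_F)$ by at least $\tau$, so the process stops with $|F|\le1/\tau\le\alpha B$. At that point $x_i\in A_F$ for all $i\in I$. Also $y_j\in A'_F$ for all $j\in J$, since $F\subset I$ and the pair is empty. Now \eqref{eq:container} proves the claim.

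\emph{Step 2: few pairs are poorly matched.}
Relabel the noise vectors so that $x_i$ is matched to $y_i$, and let $S=\{i:\ip{x_i}{y_i}<\rho\}$. Draw an arc $i\to j$ between elements of $S$ when $\ip{x_i}{y_j}\ge\rho$.

Suppose there is a directed cycle, and give $X^i$ to $Z^j$ along each of its arcs. All data points have norm $R$, so every noise vector in the cycle gets a strictly closer partner. This contradicts efficiency.

Hence $S$ can be ordered so that all arcs point forward. Let $I$ consist of its last $\lfloor|S|/2\rfloor$ elements and $J$ of its first $\lfloor|S|/2\rfloor$ elements. This pair is empty. On the event of Step 1, $|S|\le6\alpha B+1\le7\alpha B$. Therefore $\PP(\cos(X,Z)<\rho)=\E|S|/B\le8\alpha$.
\end{proof}

\section{Analysis for Multi-step Samplers}
In this section
\[
\alpha=e^{-8L},\qquad s_*=\frac{2\sqrt d}{\delta_BR}.
\]
We write $\Gamma=G\cdot(\omega_R\otimes\gamma)$ for the \emph{reference coupling}, which the matching rule produces from i.i.d.\ batches of $\omega_R$.

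\begin{definition}\label{def:width}
The rule has \emph{width} $w\ge0$ if there is a set $\cT\subset R\,\Sph\times\{\|z\|\le2\sqrt d\}$ with $\Gamma(\cT^c)\le11\alpha$ such that:
\begin{enumerate}
\item[(a)] $G\ge Be^{-w}$ on $\cT$;
\item[(b)] if $(x,z),(x',z')\in\cT$ and $z+sx=z'+sx'$ for some $s\in[0,s_*]$, then $\big|\|z\|^2-\|z'\|^2\big|\le2w$.
\end{enumerate}
\end{definition}

\subsection{From Width to Query Complexity}
\begin{proposition}\label{prop:width}
There is an absolute constant $c_1>0$ with the following property. If $K_0\le d^d$ and the rule has width $w$, then every sampler with $1\le N\le c_1d/(w+L)$ fails.
\end{proposition}
\begin{proof}
Since $w+L\le c_1d$, a small $c_1$ ensures $e^w2^{-d}\le\alpha^2$. Choose $j$ uniformly from $\{d+1,\dots,2d\}$ and put $K=2^jK_0$. Draw a code $\cC=(x_1,\dots,x_K)$ i.i.d.\ from $\omega_R$, and let $q^*$ be uniform on it. By Lemma~\ref{lem:cap}, for every fixed $y\in\R^d$,
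\begin{equation}\label{eq:far}
\PP\big(\operatorname{dist}(y,\cC)\le\delta_BR\big)\le4^dK_0\delta_B^{d-1}\le4^d\,d\,128^{1-d}\le2^{-d}.
\end{equation}
Steps 1--3 are conditional on $K$.

\emph{Step 1: the coupling of the code is described by the reference density.}
Let $\Gamma_\cC$ be the law of the training pair for this target, and define the subprobability measure
\[
\Gamma'_\cC=\frac1K\sum_{i=1}^K\delta_{x_i}(\mathrm dx)\,G(x_i,z)\one_\cT(x_i,z)\,\gamma(\mathrm dz).
\]
We claim that
\begin{equation}\label{eq:close}
\E\|\Gamma_\cC-\Gamma'_\cC\|_1\le13\alpha .
\end{equation}
Let $H(x,y_2,\dots,y_B;\cdot)$ be the $\gamma$-density of the noise matched to $x$ when the data batch is a random ordering of $x,y_2,\dots,y_B$. It is symmetric in the $y_i$ and lies in $[0,B]$. Its average over i.i.d.\ $y_i\sim\omega_R$ is $G(x,\cdot)$.

First suppose that batches are drawn without replacement. Then the density of $Z$ given $X=x_i$ is the average $G_i(z)$ of $H(x_i,\cdot\,;z)$ over the $(B-1)$-subsets of the other codewords. Given $x_i$, this is a U-statistic with mean $G(x_i,z)$. A U-statistic of order $m$ in $n$ samples has variance at most $m/n$ times the variance of its kernel \citep{hoeffding1948}. Using $H^2\le BH$ and then (a), we get for $(x_i,z)\in\cT$
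\[
\operatorname{Var}\big(G_i(z)\mid x_i\big)\le\frac{B^2}{K}G(x_i,z)\le\frac{Be^w}{K}G(x_i,z)^2\le\alpha^2G(x_i,z)^2 .
\]
So $\cT$ contributes at most $\alpha$ to \eqref{eq:close}. Its complement contributes $\E\,\Gamma_\cC(\cT^c)=\Gamma(\cT^c)\le11\alpha$.

For i.i.d.\ batches, condition on the $B$ indices being distinct. This changes the law of the pair by at most $B^2/K\le2^{-d}\le\alpha$ in $\|\cdot\|_1$, which proves \eqref{eq:close}.

\emph{Step 2: a field that hides the code.}
Fix $s\ge0$ and drop it from the notation. Put
\[
\ell_u(x)=(G\one_\cT)(x,u-sx)\,\varphi(u-sx),\qquad
b_u(x)=x-(u-sx),\qquad
p_u=\omega_R(\ell_u>0).
\]
Let $m_u=\int\ell_u\dd\omega_R$, so that $\int m_u\dd u\le1$. Define
\[
v_0(u)=\frac1{m_u}\int\ell_u\,b_u\dd\omega_R,
\]
with $v_0(u)=0$ when $m_u=0$. Then $\|v_0\|\le M$, and $v_0$ depends on neither $\cC$ nor $K$.

Let $T=e^{2w}/\alpha$. Call $u$ \emph{crowded} if $s\le s_*$ and $Kp_u\ge T$. Call it \emph{vacant} if $\ell_u(x_i)=0$ for all $i$. Let $\cU$ be the set of crowded or vacant points. Define $\tilde v=v_0$ on $\cU$ and $\tilde v=v^*$ elsewhere.

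\emph{Step 3: this field is accurate.}
Let $(X,Z)\sim\Gamma_\cC$ and $U=Z+sX$. Put $f=\|\tilde v(U)-v^*(U)\|$, and write $\|f\|_{L^p}$ for its norms with the code fixed. Then
\[
\|f\|_{L^1}=\sup_{\|\zeta\|\le\one_\cU}\int\ip{\zeta(z+sx)}{x-z-v_0(z+sx)}\dd\Gamma_\cC .
\]
Replacing $\Gamma_\cC$ by $\Gamma'_\cC$ and changing variables from $z$ to $u$ gives
\begin{equation}\label{eq:L1}
\|f\|_{L^1}\le\int_\cU\Big\|\frac1K\sum_i\ell_u(x_i)\big(b_u(x_i)-v_0(u)\big)\Big\|\dd u
+\int(\|x-z\|+M)\dd|\Gamma_\cC-\Gamma'_\cC| .
\end{equation}
The noise marginal of $\Gamma_\cC$ is $\gamma$, and $\Gamma'_\cC$ is carried by $\cT$. By Cauchy--Schwarz and \eqref{eq:close}, the last term has expectation at most $CM\sqrt\alpha$.

The first integrand vanishes at vacant points. Whether $u$ is crowded does not depend on the codewords. At a crowded point, (a) and (b) show that the nonzero values of $\ell_u$ agree up to a factor $e^{2w}$. Hence $\sup\ell_u\le e^{2w}m_u/p_u$ and $\int\ell_u^2\dd\omega_R\le e^{2w}m_u^2/p_u$. The summands are independent and centered, so the integrand has expectation at most
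\[
2Mm_u\sqrt{\frac{e^{2w}}{Kp_u}}\le2Mm_u\sqrt\alpha .
\]
Thus $\E\|f\|_{L^1}\le CM\sqrt\alpha$. For every code we also have $\|f\|_{L^3}\le2M$. The inequality $\|f\|_{L^2}^2\le\|f\|_{L^1}^{1/2}\|f\|_{L^3}^{3/2}$ now gives
\begin{equation}\label{eq:L2}
\E\|f\|_{L^2}^2\le CM^2\alpha^{1/4}\le C\esc^2/d .
\end{equation}

Call the time $s$ \emph{good} for $\cC$ if $\|f\|_{L^2}\le\esc$. Let $\hat v=\tilde v$ at good times and $\hat v=v^*$ at all other times. For every code, $\hat v$ satisfies Assumption~\ref{ass:error} at every time. By \eqref{eq:L2}, any fixed time is good with probability at least $1-C/d$.

\emph{Step 4: a fixed query rarely reveals anything.}
Fix $(s,u)$. If $s>s_*$, then $\ell_u(x)>0$ implies $\|x-u/s\|\le\delta_BR$. By \eqref{eq:far}, $\PP(u\notin\cU)\le2^{-d}$. If $s\le s_*$, then averaging over $j$ gives
\[
\PP(u\notin\cU)\le\frac1d\sum_j\min\{1,2^jK_0p_u\}\,\one\{2^jK_0p_u<T\}\le\frac{3+\log_2T}{d}.
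\]
Indeed, the terms with $2^jK_0p_u<1$ sum to at most $2$, and there are at most $1+\log_2T$ other nonzero terms. Together with Step 3, this shows
\begin{equation}\label{eq:query}
\PP\big(\hat v(s,u)\ne v_0(s,u)\big)\le C(w+L)/d .
\end{equation}

\emph{Step 5: adaptivity.}
Run the sampler on $v_0$. Its queries and its output are independent of $(K,\cC)$. By \eqref{eq:query}, $\hat v$ agrees with $v_0$ at all these queries except with probability $CN(w+L)/d\le1/4$. When it agrees, the run on $\hat v$ with the same internal randomness has the same output. By \eqref{eq:far}, the output of the run on $v_0$ is within $\delta_BR$ of $\cC$ with probability at most $1/4$. So the run on $\hat v$ ends farther than $\delta_BR$ from $\cC$ with probability at least $1/2$ on average over codes, and hence for some fixed code.
\end{proof}

\subsection{Proof for Multi-step RF-based Models}
A sampler with $N=0$ fails on one of two antipodal point masses of norm $R$. We therefore assume $N\ge1$.

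\begin{proof}[Proof of Theorem~\ref{thm:any}]
Since $N\ge1$, we have $\sqrt{dL}+\log B\le cd$. In particular $K_0\le d^d$. Take
\[
\cT=\Big\{G\ge\alpha,\ \ \big|\|z\|^2-d\big|\le2\sqrt{8dL}+16L\Big\}.
\]
For small $c$, $\|z\|\le2\sqrt d$ on $\cT$. Clearly $\Gamma(G<\alpha)\le\alpha$. The chi-square bound $\PP(|\|Z\|^2-d|>2\sqrt{dx}+2x)\le2e^{-x}$ \citep{laurent2000} then gives $\Gamma(\cT^c)\le3\alpha$. So the rule has width $C(\sqrt{dL}+\log B)$, and Proposition~\ref{prop:width} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
Since $N\ge1$, we have $LB^{2/d}\le cd$. Let $\lambda=\log(8d/\alpha)$ and $\kappa=B^{2/(d-1)}$. For small $c$,
\[
K_0\le d^d,\quad L\le\lambda\le10L,\quad\kappa\le2B^{2/d},\quad16\lambda\kappa\le d-1,\quad e^{-d/2}\le\alpha .
\]
If $\log B\le14\lambda\kappa$, then $\log B\le d$, so $\kappa\le2e^2$ and $\log B\lesssim L$. The asserted bound is then of order $\sqrt{d/L}$ and follows from Theorem~\ref{thm:any}.

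Otherwise Lemma~\ref{lem:angle} applies. Put $a_-=\log B-14\lambda\kappa>0$, $a_+=\log B+\lambda$ and $\rho_\pm=\rho(a_\pm)$. Take
\[
\cT=\big\{\|z\|\le2\sqrt d,\ \ \rho_-\le\cos(x,z)\le\rho_+,\ \ G\ge\alpha e^{a_-}\big\}.
\]
By Lemma~\ref{lem:cap},
\[
\Gamma\big(\cos(x,z)\ge\rho_-,\ G<\alpha e^{a_-}\big)\le\alpha e^{a_-}\,\omega(x_1\ge\rho_-)\le\alpha .
\]
Hence $\Gamma(\cT^c)\le11\alpha$, and condition (a) holds for every $w\ge15\lambda\kappa$.

For condition (b), note that $\rho(a)^2$ is concave, vanishes at $0$, and is at most $2a/(d-1)$. Therefore
\begin{equation}\label{eq:gap}
1-\frac{\rho_-^2}{\rho_+^2}\le1-\frac{a_-}{a_+}\le\frac{15\lambda\kappa}{a_+},
\qquad
\rho_+-\rho_-\le\rho_+\frac{15\lambda\kappa}{a_+}\lesssim\frac{\lambda\kappa}{\sqrt{d\log B}} .
\end{equation}
Take two pairs as in (b), with noise norms $r<r'$ and cosines $\chi,\chi'\in[\rho_-,\rho_+]$. Equating $\|z+sx\|^2$ and $\|z'+sx'\|^2$ gives
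\begin{equation}\label{eq:triangle}
0<r'^2-r^2=2sR\,(r\chi-r'\chi').
\end{equation}
If $\log B\le d$, then $s_*R\lesssim\sqrt d$. By \eqref{eq:gap} and \eqref{eq:triangle},
\[
r'^2-r^2\le2s_*R\,r\,(\rho_+-\rho_-)\lesssim\lambda\kappa\sqrt{d/\log B}.
\]
If $\log B>d$, we use that \eqref{eq:triangle} forces $r/r'>\rho_-/\rho_+$. Thus
\[
r'^2-r^2\le4d\,(1-\rho_-^2/\rho_+^2)\lesssim\lambda\kappa .
\]
In both cases the rule has width
\[
w=CLB^{2/d}\sqrt{d/\min\{\log B,d\}} .
\]
Since $w\ge L$ and $\log B\ge L$, Proposition~\ref{prop:width} completes the proof.
\end{proof}

\section{The Proof for One-step RF-based Models}
Now $q^*$ is any target satisfying Assumption~\ref{ass:support}. Let $(X,Z)$ be its minibatch OT pair, with density $G$ as in \eqref{eq:density}, and put $V=\E\ip XZ\le R\sqrt d$. Minibatch OT maximizes the sum of the matched inner products. The first lemma says that it nearly matches the value of any coupling whose density is small enough.

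\begin{lemma}\label{lem:round}
Let $(X,Z')$ be a coupling of $q^*$ and $\gamma$ whose law dominates $k\cdot(q^*\otimes\gamma)$, where $k\ge0$, $\iint k\ge1-\alpha$ and $\iint k^2\le\alpha^2B$. Then $\E\ip X{Z'}\le V+5R\sqrt{\alpha d}$.
\end{lemma}
\begin{proof}
Let $A_{ij}=k(X^i,Z^j)/B$, with row sums $r_i$ and column sums $c_j$. Given $X^i$, the sum $r_i$ has mean at most $1$ and variance at most $B^{-1}\int k(X^i,z)^2\dd\gamma$. Hence $\E(r_i-1)_+\le\alpha$. Likewise $\E(c_j-1)_+\le\alpha$, since sampling without replacement does not increase the variance.

The matrix $A'_{ij}=A_{ij}/\max\{1,r_i,c_j\}$ is doubly substochastic, and
\[
\E\sum_{i,j}(A_{ij}-A'_{ij})\le\E\sum_i(r_i-1)_++\E\sum_j(c_j-1)_+\le2\alpha B .
\]
Complete it to a doubly stochastic matrix $A''\ge A'$. The added mass has expectation at most $3\alpha B$.

Put $e_j=\sum_i|A''_{ij}-A_{ij}|$. Then $\sum_j\E e_j\le5\alpha B$ and $\E[e_j\mid Z^j]\le2$. Cauchy--Schwarz gives $B^{-1}\sum_j\E[e_j\|Z^j\|]\le\sqrt{10\alpha d}$. By Birkhoff's theorem and the optimality of the matching,
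\[
V\ge\frac1B\,\E\sum_{i,j}A''_{ij}\ip{X^i}{Z^j}\ge\iint\ip xz\,k\dd q^*\dd\gamma-R\sqrt{10\alpha d}.
\]
The rest of the law of $(X,Z')$ has mass at most $\alpha$. By Cauchy--Schwarz it contributes at most $R\sqrt{\alpha d}$ to $\E\ip X{Z'}$.
\end{proof}

Let $Pg(z)=\E\,g(\sqrt{1-\theta}\,z+\sqrt\theta\,W)$ with $W\sim\gamma$. This operator is a self-adjoint contraction of $L^2(\gamma)$. The next estimate uses the frequency splitting of \citet{nash1958}.

\begin{lemma}\label{lem:smooth}
Let $0<\theta\le1/d$ and $0<\beta\le B^{1/d}$. Suppose that $0\le g\le B$, that $\int g\dd\gamma\le1$, and that $g$ vanishes for $\|z\|>2\sqrt d$. Then
\[
\|Pg\|_{L^2(\gamma)}^2\le2B\Big(e^{-\theta d\beta^2/(4e^5)}+2^{-d}\Big).
\]
\end{lemma}
\begin{proof}
The left side is $\E[g(Y)g(Y')]$ for standard Gaussian vectors with correlation $\varrho=1-\theta$. Their joint density divided by $\sqrt{\varphi(y)\varphi(y')}$ equals
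\[
\big(2\pi(1-\varrho^2)\big)^{-d/2}\exp\Big(-\frac{1-\varrho}{8(1+\varrho)}\|y+y'\|^2-\frac{1+\varrho}{8(1-\varrho)}\|y-y'\|^2\Big).
\]
This is at most $(1-\theta/2)^{-d}\le2$ times the $\mathcal N(0,\tau I_d)$ density at $y-y'$, where $\tau=4\theta/(2-\theta)\ge2\theta$.

Let $h=g\sqrt\varphi$. Its Lebesgue norms satisfy $\|h\|_2^2\le B$ and $\|h\|_1\le(2\pi)^{d/4}e^d$. A ball of radius $\Xi$ has volume at most $(2\pi e\Xi^2/d)^{d/2}$. Applying Plancherel's identity and splitting the integral at $\|\xi\|=\Xi$ gives
\[
\|Pg\|_{L^2(\gamma)}^2\le\frac2{(2\pi)^d}\int|\hat h(\xi)|^2e^{-\theta\|\xi\|^2}\dd\xi
\le2Be^{-\theta\Xi^2}+2\Big(\frac{e^5\Xi^2}{d}\Big)^{d/2}.
\]
Take $\Xi^2=d\beta^2/(4e^5)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $\beta=\min\{B^{1/d},d\}$, $\theta=52e^5\log d/(d\beta^2)$ and $\alpha=d^{-6}$. Then $\sqrt\alpha\le\theta$. We show that
\begin{equation}\label{eq:residual}
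\E\big\|X-\E[X\mid Z]\big\|\le CR\sqrt{\theta d}.
\end{equation}
The left side is at most $R$, and $\theta d\ge d^{-2}$. So we may assume that $\theta d\le1$ and that $d$ exceeds a large absolute constant.

\emph{Step 1: a competing coupling.}
Let $Y=\sqrt{1-\theta}\,Z+\sqrt\theta\,W$ with an independent $W\sim\gamma$. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $Y$. Given all these variables, draw $W'$ with $\gamma$-density
\[
w\mapsto1+\operatorname{sign}\ip{X-X'}{w}.
\]
The pair $(X,X')$ is exchangeable given $Y$, so this density averages to $1$ given $Y$. Hence $W'$ is standard Gaussian and independent of $Y$. It follows that $Z'=\sqrt{1-\theta}\,Y+\sqrt\theta\,W'$ has law $\gamma$.

The conditional mean of $W'$ is $\sqrt{2/\pi}\,(X-X')/\|X-X'\|$, or zero if $X=X'$. Using exchangeability again,
\begin{equation}\label{eq:gain}
\E\ip X{Z'}=(1-\theta)V+\sqrt{\frac\theta{2\pi}}\;\E\|X-X'\| .
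\end{equation}

\emph{Step 2: its density is small.}
Let $k$ be the density, relative to $q^*\otimes\gamma$, of the law of $(X,Z')$ on the event $\{\|Z\|\le2\sqrt d\}$. Then $\iint k\ge1-e^{-d/2}\ge1-\alpha$. Put $g_x(z)=G(x,z)\one\{\|z\|\le2\sqrt d\}$. The conditional density of $W'$ is at most $2$, so $k(x,\cdot)\le2P^2g_x$. By Lemma~\ref{lem:smooth},
\[
\iint k^2\le8B\,(d^{-13}+2^{-d})\le\alpha^2B .
\]

\emph{Step 3: comparison.}
Lemma~\ref{lem:round} and \eqref{eq:gain} give
\[
\sqrt{\frac\theta{2\pi}}\;\E\|X-X'\|\le\theta V+5R\sqrt{\alpha d}\le6\theta R\sqrt d .
\]
Given $Z$, the vectors $X$ and $X'$ are independent. By Jensen's inequality, both $\E\|X-\E[X'\mid Z]\|$ and $\E\|\E[X\mid Z]-\E[X'\mid Z]\|$ are at most $\E\|X-X'\|$. This proves \eqref{eq:residual}, whose right side has the form of $\Delta$.

Finally, $Z+v^*(0,Z)=\E[X\mid Z]$. Couple the output with $X$ and use Assumption~\ref{ass:error} at $t=0$ to get the $W_1$ bound. The $W_2$ bound follows in the same way because $\|X-\E[X\mid Z]\|\le2R$.
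\end{proof}

\begin{thebibliography}{99}
\bibitem[arXiv:2612.27482(2026)]{accuracy2026}
Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

\bibitem[arXiv:2612.31494(2026)]{settling2026}
Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

\bibitem[Baernstein and Taylor(1976)]{baernstein1976}
A.~Baernstein II and B.~A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Mathematical Journal}, 43, 1976.

\bibitem[Benton et~al.(2023)]{benton2023}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. arXiv:2308.03686, 2023.

\bibitem[Bo\"it\'e et~al.(2026)]{boite2026}
S.~Bo\"it\'e, J.~Delon, and K.~Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

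\bibitem[Chen et~al.(2023)]{chen2023}
S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu, and A.~Salim. The probability flow ODE is provably fast. arXiv:2305.11798, 2023.

\bibitem[Chen and Wang(2026)]{chenwang2026}
S.~Chen and L.~Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

\bibitem[Frieze and Sorkin(2007)]{frieze2007}
A.~Frieze and G.~B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. \emph{SIAM Journal on Computing}, 36, 2007.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.

\bibitem[Kleitman and Winston(1982)]{kleitman1982}
D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41, 1982.

\bibitem[Laurent and Massart(2000)]{laurent2000}
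B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[Liu et~al.(2022)]{liu2022}
X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.

\bibitem[Nash(1958)]{nash1958}
J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{American Journal of Mathematics}, 80, 1958.

\bibitem[Pooladian et~al.(2023)]{pooladian2023}
A.-A. Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos, Y.~Lipman, and R.~T.~Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. In \emph{ICML}, 2023.

\bibitem[Talagrand(1995)]{talagrand1995}
M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.

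\bibitem[Tong et~al.(2024)]{tong2024}
A.~Tong, K.~Fatras, N.~Malkin, G.~Huguet, Y.~Zhang, J.~Rector-Brooks, G.~Wolf, and Y.~Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Xun and Price(2026)]{xun2026}
Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\bibitem[Yang et~al.(2025)]{yang2025}
R.~Yang, Z.~Zhu, B.~Jiang, C.~Chen, and S.~Li. Elucidating rectified flow with deterministic sampler: Polynomial discretization complexity for multi and one-step models. arXiv preprint, August 2025.
\end{thebibliography}

\end{document}
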